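\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bf Universal Consistency Fails for Local Barycentric Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a local rule with nonnegative weights can reproduce affine functions and still be consistent for every distribution. In every dimension $p\ge2$ the answer is no. For Delaunay interpolation, natural neighbor interpolation and every other local barycentric learner, there is a noiseless binary problem on which the error probability tends to one. For kernel rules whose nonnegative weights reproduce affine functions, it tends to one along a subsequence. We also determine which guarantees of the nearest neighbor rule survive for Delaunay interpolation. Its risk has the Cover--Hart limit for all distributions exactly when $p=1$, and it has a distribution-free rate for Lipschitz targets exactly when $p\le2$. For continuous targets, the limit holds in every dimension.
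\end{abstract}

\noindent KEY WORDS: Cover--Hart inequality, Delaunay triangulation, Local averaging, Simplicial interpolation, Universal consistency.

\section{Introduction}

Predictors that fit their training data exactly have become a central subject of learning theory. The classical example is the nearest neighbor rule, which needs very few assumptions. In a $p$-dimensional feature space it has three guarantees:
\begin{itemize}
\item[(1)] If the regression function is continuous, the limiting error is at most $2R_B(1-R_B)$, where $R_B$ is the Bayes error (Cover and Hart, 1967).
\item[(2)] The same holds for every distribution (Stone, 1977; Devroye, 1981). In particular, every noiseless problem is learned.
\item[(3)] For Lipschitz targets on a bounded set, there is a rate of convergence that does not depend on the distribution of the features (Biau and Devroye, 2015).
\end{itemize}
Its weakness, shared by the universally consistent kernel rules (Devroye and Wagner, 1980), is that it is not exact even on affine functions. Local linear regression is exact on them, but its weights can be negative and unbounded. To obtain universal consistency, Stone (1977) trimmed those weights and Kohler (2002) constrained the local fit. Both changes give up exactness.

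Another approach is to write the test point as a convex combination of nearby sample points, and to average the responses with the same weights. The prediction is then exact on affine functions and stays within the range of the responses. Examples are natural neighbor interpolation (Sibson, 1980), the adjusted Nadaraya--Watson estimator (Hall and Presnell, 1999; Hall, Wolff and Yao, 1999), simplicial interpolation (Belkin, Hsu and Mitra, 2018), and penalized synthetic control with a vanishing penalty (Abadie and L'Hour, 2021).

The risk bounds known for these methods assume a regular design. For a uniform design on a polytope and a smooth target, Belkin, Hsu and Mitra (2018) bound the limiting excess squared error of Delaunay interpolation by $2/(p+2)$ times the Bayes risk, which improves on the nearest neighbor rule. Liu and Yin (2019) study guarantee (1) for Delaunay interpolation when the design density is bounded away from zero and infinity. To our knowledge, it has remained open whether guarantees (2) and (3) extend to such rules.

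We settle this question with the following results:
\begin{itemize}
\item[(1)] For $p\ge2$, every local barycentric learner has error tending to one on some noiseless problem (Theorem \ref{thm:main}). Locality only asks that a point well inside a sufficiently isolated cluster be predicted from that cluster.
\item[(2)] Kernel rules with nonnegative weights that reproduce affine functions fail in the same way along a subsequence, for every sequence of bandwidths tending to zero (Theorem \ref{thm:window}).
\item[(3)] For Delaunay interpolation, failure requires $p\ge2$, a design without a density, and a discontinuous target (Theorem \ref{thm:positive}). If locality is dropped, guarantee (2) can be restored (Theorem \ref{thm:nonlocal}).
\item[(4)] In the plane, the Delaunay interpolant of a Lipschitz function has squared error $O(1/n)$ under every bounded design (Theorem \ref{thm:rate}). For $p\ge3$, no choice of triangulation has any distribution-free rate, even for two well separated classes (Theorem \ref{thm:slow}).
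\end{itemize}
Throughout, $p$ is fixed, the sample size $n$ grows, and $B(x,r)$ is the closed Euclidean ball with center $x$ and radius $r$.

\section{Delaunay Weights}

An arbitrary distribution may produce repeated, coplanar or cospherical points. We therefore define Delaunay interpolation through a linear program, which makes sense for every sample.

\begin{definition}
Let $X_1,\ldots,X_n\in\R^p$. If $x$ is in their convex hull, the Delaunay weights $W_1(x),\ldots,W_n(x)$ are any measurably chosen solution of
\begin{equation}\label{eq:lp}
\min\Big\{\sum_i w_i\|X_i-x\|^2:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_iX_i=x\Big\}.
\end{equation}
Otherwise, all weight is placed on the nearest neighbor $X_{(1)}$ of $x$, with ties broken by index. In both cases the spread at $x$ is
\[
H_n(x)=\sum_i W_i(x)\|X_i-x\|^2 .
\]
\end{definition}

For points in general position, the solution of (\ref{eq:lp}) consists of the barycentric coordinates of $x$ in the Delaunay simplex that contains it (Rajan, 1994). The nearest neighbor convention outside the hull is that of Liu and Yin (2019). The spread depends neither on the choice of solution nor on the order of the sample. We use the empty sphere property in the following standard form.

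\begin{lemma}\label{lem:dual}
For every $x$ there is a function $Q(y)=\|y-c\|^2-\rho^2$ such that $Q(x)=-H_n(x)$ and $Q(X_i)\ge0$ for all $i$, with $Q(X_i)=0$ whenever $W_i(x)>0$. If $x$ is outside the convex hull, one can take $c=x$.
\end{lemma}

\begin{proof}
Outside the hull, take $c=x$ and $\rho=\|X_{(1)}-x\|$. In the hull, linear programming duality gives a vector $b$ with
\[
H_n(x)+2\langle b,X_i-x\rangle\le\|X_i-x\|^2\quad\text{for all } i.
\]
Take $c=x+b$ and $\rho^2=H_n(x)+\|b\|^2$. Then $Q(x)=-H_n(x)$, each $Q(X_i)$ is nonnegative, and $\sum_iW_i(x)Q(X_i)=0$.
\end{proof}

\section{Barycentric Learners}

\subsection{Formalization}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d.\ in $\R^p\times\{0,1\}$. Let $\mu$ be the law of $X$, and let $\eta(x)=\PP(Y=1\mid X=x)$. The distribution is \emph{noiseless} if $Y$ is a Borel function of $X$. A \emph{learner} has the form
\[
F_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)\ge0,\qquad\sum_{i=1}^nW_i(x)=1,
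\]
where the weights are measurable functions of $x,X_1,\ldots,X_n$. Our negative results, with the same proofs, also allow the weights to depend on the labels.

We measure the risk by $R_n=\E|F_n(X)-Y|$. This is the error probability of the classifier that predicts $1$ with probability $F_n(X)$. If $R_n$ tends to $0$ or to $1$, then so do the squared error $\E\{F_n(X)-Y\}^2$ and the error probability of the classifier $I(F_n>1/2)$.

\begin{definition}\label{def:local}
A learner is barycentric if $\sum_iW_i(x)X_i=x$ for every $x$ in the interior of the convex hull of the sample.

It is local if, for all $n$ and $\theta\in(0,1]$, there is a finite $\kappa(n,\theta)\ge1$ with the following property. Suppose that $r>0$,
\begin{equation}\label{eq:deep}
B(x,\theta r)\subset\conv\{X_i:\|X_i-x\|\le r\},
\end{equation}
and no sample point satisfies $r<\|X_i-x\|\le\kappa(n,\theta)r$. Then $W_i(x)=0$ whenever $\|X_i-x\|>r$.
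\end{definition}

The isolation factor $\kappa(n,\theta)$ may grow arbitrarily fast with $n$ and $1/\theta$. Rules with a prescribed bandwidth are covered by a separate definition.

\begin{definition}
A learner is windowed barycentric, with bandwidths $b_n>0$, if the following holds whenever $x$ is in the interior of $\conv\{X_i:\|X_i-x\|\le b_n/2\}$: we have $\sum_iW_i(x)X_i=x$, and $W_i(x)=0$ for $\|X_i-x\|>b_n$.
\end{definition}

Our benchmark is the Cover--Hart limit
\[
R_{NN}=2\E[\eta(X)\{1-\eta(X)\}]\le2R_B(1-R_B),
\]
which is zero for a noiseless distribution. Since $Y$ is binary, $|F_n(X)-Y|=\sum_iW_i(X)|Y_i-Y|$. Taking expectations over the labels gives
\begin{equation}\label{eq:risk}
|R_n-R_{NN}|\le D_n(\eta),\qquad\text{where } D_n(g)=\E\sum_iW_i(X)|g(X_i)-g(X)|.
\end{equation}
We use two known facts about the nearest neighbor $X_{(1)}$ of $X$. For every $\mu$ and every bounded Borel function $g$,
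\begin{equation}\label{eq:nn}
\|X_{(1)}-X\|\to0\ \text{ almost surely},\qquad\E|g(X_{(1)})-g(X)|\to0
\end{equation}
(Cover and Hart, 1967; Stone, 1977; see Devroye, Gy\"orfi and Lugosi, 1996, Chapter 5).

\subsection{Examples}

Call a closed ball \emph{empty} if its interior contains no sample point. Call $X_i$ a \emph{natural neighbor} of $x$ if some empty ball contains both $x$ and $X_i$.

\begin{lemma}\label{lem:natural}
Suppose that (\ref{eq:deep}) holds and that $B(c,\rho)$ is an empty ball containing $x$. Then $\|c-x\|\le r/(2\theta)$ and $B(c,\rho)\subset B(x,2r/\theta)$.
\end{lemma}

\begin{proof}
By (\ref{eq:deep}), some sample point $y$ satisfies $\|y-x\|\le r$ and $\langle y-x,c-x\rangle\ge\theta r\|c-x\|$. Hence
\[
\|c-x\|^2\le\rho^2\le\|y-c\|^2\le r^2-2\theta r\|c-x\|+\|c-x\|^2,
\]
which gives the first claim. Also $\rho\le r+\|c-x\|$, so $\rho+\|c-x\|\le r+r/\theta\le2r/\theta$.
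\end{proof}

The definitions therefore cover the following learners.
\begin{itemize}
\item[(1)] Every barycentric learner that uses only natural neighbors is local, with $\kappa=2/\theta$. By Lemma \ref{lem:dual}, this includes Delaunay interpolation. Inside the hull, the Delaunay weights are also the limiting synthetic control weights of Abadie and L'Hour (2021).
\item[(2)] Natural neighbor interpolation takes $W_i(x)$ proportional to the volume that the Voronoi cell of $X_i$ loses when $x$ is inserted. It is barycentric (Sibson, 1980). Any lost point is the center of an empty ball containing $x$ and $X_i$, so this is a special case of (1).
\item[(3)] The greedy triangulation of a planar sample inserts noncrossing segments in order of length. Interpolation on it is local with $\kappa=3$. Indeed, under the isolation condition, the segments of length at most $2r$ that meet $B(x,r)$ are exactly those joining points of the cluster. The hull of the cluster is thus triangulated before any other segment can enter it.
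\item[(4)] The adjusted Nadaraya--Watson estimator multiplies kernel weights by nonnegative factors so that $\sum_iW_i(x)X_i=x$. It is windowed barycentric if the kernel is supported on $B(0,1)$ and positive on $B(0,1/2)$, however it is defined when the adjustment is infeasible.
\end{itemize}

\section{Theoretical Properties}

We begin with the geometry of barycentric weights. We then treat arbitrary distributions, and finally smooth targets.

\subsection{Geometrical Properties}

The proof of (\ref{eq:nn}) rests on the fact that one point is the nearest neighbor of boundedly many others. The next lemma shows that barycentric weights behave in the opposite way: $p+1$ points can be forced to receive almost all the weight of arbitrarily many others. It places points on a hyperbola near a vertex of a simplex. This arrangement is familiar from the theory of random polygons and cap coverings (R\'enyi and Sulanke, 1963; B\'ar\'any and Larman, 1988).

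\begin{lemma}\label{lem:corner}
Let $p\ge2$, $M\ge1$ and $\varepsilon\in(0,1)$. There are $\theta\in(0,1]$ and pairwise disjoint closed balls $A_0,\ldots,A_p,C_1,\ldots,C_M\subset B(0,2)$, of positive radius, with the following properties.
\begin{itemize}
\item[(1)] If $a_i\in A_i$ for every $i$ and $x\in C_j$, then $B(x,4\theta)\subset\conv\{a_0,\ldots,a_p\}$.
\item[(2)] If $x\in C_j$ is a convex combination of points from the balls other than $C_j$, then the points in $A_0\cup\cdots\cup A_p$ carry weight at least $1-\varepsilon$.
\item[(3)] No hyperplane or sphere meets more than $p+1$ of the balls.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T=\conv\{0,e_1,\ldots,e_p\}$ and $\Lambda=8/\varepsilon$. For $j=1,\ldots,M$, put
\[
z_j=\tau(\Lambda^{j},\Lambda^{-j},1,\ldots,1),\qquad
\ell_j(y)=\frac{\Lambda^{-j}y_1+\Lambda^{j}y_2}{\tau\Lambda},
\]
where $\tau>0$ is so small that every $z_j$ is in the interior of $T$. Then $\ell_j\ge0$ on $T$, and $\ell_j(z_i)=(\Lambda^{i-j}+\Lambda^{j-i})/\Lambda$. In particular,
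\begin{equation}\label{eq:strict}
\ell_j>-\varepsilon/2\ \text{ at the vertices of }T,\qquad
\ell_j(z_j)<\varepsilon/2,\qquad
\ell_j(z_i)>1\ \ (i\ne j).
\end{equation}
For a small $\theta>0$, every $B(z_j,4\theta)$ lies in the interior of $T$. This condition and (\ref{eq:strict}) persist when the vertices and the $z_j$ are moved slightly, with the $\ell_j$ held fixed.

Move these $p+1+M$ points so that any $p+2$ of the lifted vectors $(1,y,\|y\|^2)\in\R^{p+2}$ are linearly independent. This is possible because each determinant is a nonzero polynomial, and it is again an open condition. Take the $A_i$ and $C_j$ to be sufficiently small balls around the moved vertices and the moved $z_j$. Then (1) holds. So does (3), because $p+2$ points on a hyperplane or a sphere have linearly dependent lifts.

For (2), let $w$ be the total weight in the balls $C_i$ with $i\ne j$. By (\ref{eq:strict}), $\varepsilon/2\ge\ell_j(x)\ge w-\varepsilon/2$, so $w\le\varepsilon$.
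\end{proof}

We next bound the spread of the Delaunay weights. Let $x_0,\ldots,x_n\in\R^p$, $n\ge1$, be arbitrary points, with repetitions allowed. Let $S_j$ be the spread at $x_j$ when the sample consists of the other $n$ points. Lemma \ref{lem:dual} provides functions $Q_j(y)=\|y-c_j\|^2-\rho_j^2$ with
\begin{equation}\label{eq:private}
Q_j(x_j)=-S_j,\qquad Q_j(x_i)\ge0\quad(i\ne j),
\end{equation}
where $c_j=x_j$ if $x_j$ is outside the hull of the other points.

The following lemma extends the disjoint ball argument for nearest neighbor distances (Biau and Devroye, 2015, Chapter 2). Passing to the midpoints of $x_j$ and $c_j$ is the device of Minty (1962) for monotone maps.

\begin{lemma}\label{lem:disjoint}
The open balls with centers $(x_j+c_j)/2$ and radii $\sqrt{S_j}/2$ are pairwise disjoint.
\end{lemma}

\begin{proof}
For $i\ne j$, (\ref{eq:private}) gives
\[
2\langle c_i-c_j,x_i-x_j\rangle=(Q_j-Q_i)(x_i)-(Q_j-Q_i)(x_j)\ge S_i+S_j.
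\]
Since $\|(a+b)/2\|^2\ge\langle a,b\rangle$, the squared distance between the two centers is at least $(S_i+S_j)/2$. This is at least $(\sqrt{S_i}+\sqrt{S_j})^2/4$.
\end{proof}

A volume comparison alone does not bound $\sum_jS_j$, because the centers $c_j$ may be arbitrarily far from the data. In the plane, the far centers can be handled by a second packing, in the space of chords of the edges of the hull.

\begin{theorem}\label{thm:plane}
If $x_0,\ldots,x_n\in\R^2$ have diameter at most $\Delta$, then
\[
\sum_{j=0}^nS_j\le(4+8\pi)\Delta^2\le30\Delta^2.
\]
\end{theorem}

\begin{proof}
Let $K$ be the convex hull of all the points, and consider only indices with $S_j>0$.

\emph{Centers in $K$.} We have $S_j\le\Delta^2$. If $c_j\in K$, the ball of Lemma \ref{lem:disjoint} therefore lies in $K+B(0,\Delta/2)$. This set has diameter at most $2\Delta$, and hence area at most $\pi\Delta^2$. Thus
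\begin{equation}\label{eq:inside}
\sum_{j:\,c_j\in K}S_j\le4\Delta^2.
\end{equation}
If the points are collinear, apply Lemma \ref{lem:dual} within their line. Each $c_j$ is then either $x_j$ or the midpoint of two of the points, and (\ref{eq:inside}) finishes the proof. So assume that $K$ is a polygon with nonempty interior.

\emph{Assigning the other centers to edges.} Suppose that $c_j\notin K$. Then $x_j$ lies in the hull of the other points, and it differs from all of them because $S_j>0$. So $x_j$ is not a vertex of $K$. The segment from $x_j$ to $c_j$ leaves $K$ at a point $z$ of some edge $e$ whose line has $c_j$ strictly on its outer side. Assign $j$ to this edge.

Fix $e$, and use coordinates $(u,v)$ in which $e$ is an interval of the line $v=0$ and $K\subset\{v\ge0\}$. For $j$ assigned to $e$, write
\[
Q_j(u,v)=(u-m_j)^2-s_j+v^2+2\beta_jv,\qquad\beta_j>0.
\]
We have $Q_j(z)\le Q_j(x_j)<0$, while $Q_j\ge0$ at both endpoints of $e$. Therefore
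\begin{equation}\label{eq:chord}
0<s_j\le|e|^2/4,\qquad[m_j-\sqrt{s_j},\,m_j+\sqrt{s_j}]\subset e.
\end{equation}

\emph{Disjoint sets of chords.} Let $\mathcal Q_j$ be the convex set of functions $Q(y)=\|y\|^2+\text{(affine function)}$ with $Q(x_j)<0$ and $Q(x_i)\ge0$ for $i\ne j$. Let $E_j$ be the set of pairs $(m,s)\in\R^2$ such that $Q(u,0)=(u-m)^2-s$ for some $Q\in\mathcal Q_j$.

The sets $E_j$ are pairwise disjoint. Indeed, suppose that $Q\in\mathcal Q_j$ and $Q'\in\mathcal Q_i$, $i\ne j$, agree on the line $v=0$. Then $Q-Q'$ is a multiple of $v$ that is negative at $x_j$ and positive at $x_i$. This is impossible because $v\ge0$ on $K$.

\emph{The size of $E_j$.} We claim that
\begin{equation}\label{eq:area}
\operatorname{area}\big(E_j\cap(e\times[-s_j,s_j])\big)\ge S_j\sqrt{s_j}/4.
\end{equation}
Translate along the line so that $x_j=(0,v_j)$. Write $a=m_j$, $S=S_j$ and $q_j=s_j-a^2$. The identity $Q_j(x_j)=-S$ gives $q_j=S+v_j^2+2\beta_jv_j\ge S+v_j^2$.

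Change coordinates from $(m,s)$ to $(m,q)$, where $q=s-m^2$. This preserves area. Since $Q(u,0)=u^2-2mu-q$, the pair $(m,q)$ depends affinely on $Q$, so $E_j$ is convex in the new coordinates. If $0<t\le1$ and $(1-t)w^2<tS$, the function
\[
tQ_j(y)+(1-t)\|y-(w,v_j)\|^2
\]
belongs to $\mathcal Q_j$, and its coordinates are $t(a,q_j)+(1-t)(w,-w^2-v_j^2)$. Consider in turn $w=0$ with $t\to0$, then $t=1$, and then $t=1/2$ with $|w|\to\sqrt S$. We find that the closure of $E_j$ contains
\[
P_0=(0,-v_j^2),\qquad P_1=(a,q_j),\qquad P_2=\Big(\frac{a+w}{2},\,\frac{q_j-S-v_j^2}{2}\Big),
\]
where $w=\pm\sqrt S$ is chosen so that $aw\ge0$. By convexity, $E_j$ contains the interior of the triangle $P_0P_1P_2$. Using $q_j\ge S$, the area of this triangle is
\[
\tfrac14\big\{|a|S+(q_j+v_j^2)\sqrt S\big\}\ge\tfrac14S\big(|a|+\sqrt{q_j}\big)\ge\tfrac14S\sqrt{s_j}.
\]
On the triangle we have $|m-a|\le\sqrt{s_j}$, so $m\in e$ by (\ref{eq:chord}). We also have $s\ge q\ge-v_j^2\ge-s_j$. Finally, $s=m^2+q$ is convex in $(m,q)$, and its values at $P_0,P_1,P_2$ are at most $0$, $s_j$ and $s_j/2$. This proves (\ref{eq:area}).

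\emph{Summation.} By (\ref{eq:area}), the integral of $|s|^{-1/2}$ over $E_j\cap(e\times[-s_j,s_j])$ is at least $S_j/4$. These sets are disjoint and lie in $e\times[-|e|^2/4,|e|^2/4]$, over which the integral is $2|e|^2$. Hence the indices assigned to $e$ contribute at most $8|e|^2$ to $\sum_jS_j$. The perimeter of $K$ is at most $\pi\Delta$, so $\sum_e8|e|^2\le8\pi\Delta^2$. Adding (\ref{eq:inside}) completes the proof.
\end{proof}

In every dimension, the spread at a random point still tends to zero.

\begin{lemma}\label{lem:shrink}
For every $p$ and every $\mu$, $H_n(X)\to0$ almost surely.
\end{lemma}

\begin{proof}
If $X$ never enters the hull of the sample, the claim follows from (\ref{eq:nn}). Otherwise, for some finite index set $I$, the following event $G_I$ occurs: $X$ lies in the relative interior of $\conv\{X_i:i\in I\}$. There are countably many $I$, so we may fix one. Let $L_I$ be the affine hull of $\{X_i:i\in I\}$.

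On $G_I$ there is $\delta>0$ with $B(X,\delta)\cap L_I\subset\conv\{X_i:i\in I\}$. For any $y\in L_I$ at distance $t$ from $X$, we can therefore write
\begin{equation}\label{eq:lever}
X=\frac{\delta}{\delta+t}\,y+\frac{t}{\delta+t}\,z\qquad\text{with }z\in\conv\{X_i:i\in I\}.
\end{equation}
If $y$ is a sample point, (\ref{eq:lp}) then gives
\[
H_n(X)\le t^2+(t/\delta)\max_{i\in I}\|X_i-X\|^2\quad\text{for all large } n.
\]
Condition on $(X_i)_{i\in I}$. Then $\mu$-almost every point of $L_I$ belongs to the support of the restriction of $\mu$ to $L_I$. Hence, almost surely on $G_I$, the remaining sample contains points of $L_I$ arbitrarily close to $X$, and $t$ can be taken arbitrarily small.
\end{proof}

\subsection{Arbitrary Distributions}

\subsubsection*{Inconsistency}

Let $p\ge2$. We repeat the configuration of Lemma \ref{lem:corner} at infinitely many scales, giving the corner balls a small mass and the opposite label. Multiscale constructions are also the means by which nearest neighbor rules are defeated in general metric spaces (Preiss, 1983; C\'erou and Guyader, 2006), although (\ref{eq:nn}) rules this out in $\R^p$.

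Consider an infinite rooted tree. Each node $v$ has a closed ball $B_v=B(o_v,r_v)$ and an integer index $k_v$. The root has the unit ball and index $1$. Indices increase strictly along every path, so a node at depth $h$ has index at least $h+1$.

At a node $v$ we choose an integer $M_v$ and a scale $0<\sigma_v\le r_v/6$. Apply Lemma \ref{lem:corner} with $M=M_v$ and $\varepsilon=2^{-k_v}$, and call the resulting constant $\theta_v$. The node has $p+1$ \emph{corner children}, with balls $o_v+\sigma_vA_i$, and $M_v$ \emph{inner children}, with balls $o_v+\sigma_vC_j$.

A random path starts at the root. From $v$ it moves to each corner child with probability $2^{-k_v}/(p+1)$. The remaining probability is divided among the inner children, each receiving at most $2^{-k_v}/(p+1)$. Let $m_v$ be the probability that the path visits $v$.

The balls along a path are nested and shrink to a point, which we take to be $X$. From a node of index $k$, the probability of ever taking a corner step is at most
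\begin{equation}\label{eq:later}
\sum_{i\ge k}2^{-i}=2^{1-k}.
\end{equation}
Hence the number of corner steps is almost surely finite. Let $Y$ be its parity, and put $Y=0$ if it is infinite.

The balls at each depth are disjoint. So the map from paths to points is a continuous injection on a compact space, and $Y$ is a Borel function of $X$. The distribution is thus noiseless and compactly supported.

Fix a hyperplane or a sphere. By Lemma \ref{lem:corner}(3), each step enters a ball that meets it with conditional probability at most $1/2$. It therefore has $\mu$-measure zero. In particular, the sample is almost surely in general position.

We also record the relevant distances. If the path of $X$ visits $v$, then
\begin{equation}\label{eq:distances}
\|X_i-X\|\le4\sigma_v\ \text{ when }X_i\in B_v,\qquad
\|X_i-X\|>r_v-2\sigma_v\ \text{ when }X_i\notin B_v.
\end{equation}
Put $\delta_k=(p+1)e^{-2^k}+2^{1-k}$, which decreases to zero.

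\begin{lemma}\label{lem:tree}
Condition on a test path that visits a node $v$ of index $k$, moves next to $v'$, and takes only inner steps from $v$ on. Suppose that
\begin{itemize}
\item[(a)] $nm_v\ge(p+1)4^k$;
\item[(b)] $nm_{v'}\le2^{-k}$;
\item[(c)] $n2^{1-k_u}\le2^{-k}$ for every corner child $u$ of $v$.
\end{itemize}
Then, with conditional probability at least $1-\delta_k$, both of the following hold. The hull of the sample points in $B_v$ contains $B(X,4\theta_v\sigma_v)$. Every representation $X=\sum_iw_iX_i$ as a convex combination of sample points in $B_v$ satisfies
\[
\Big|\sum_iw_iY_i-Y\Big|\ge1-2^{-k}.
\]
\end{lemma}

\begin{proof}
The sample is independent of the test path. We exclude three events.

First, some corner child of $v$ is visited by no sample path. Each has mass $m_v2^{-k}/(p+1)$, so by (a) this has probability at most $(p+1)e^{-2^k}$. Second, some sample path visits $v'$. By (b), this has probability at most $2^{-k}$. Third, some sample path visits a corner child of $v$ and later takes another corner step. By (\ref{eq:later}) and (c), this has probability at most $2^{-k}$.

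Outside these events, Lemma \ref{lem:corner}(1) gives the first claim. By Lemma \ref{lem:corner}(2), the sample points in the corner children carry weight at least $1-2^{-k}$. Each of them has taken exactly one more corner step than $X$, so its label is $1-Y$.
\end{proof}

Lemma \ref{lem:tree} applies at each node only for a range of sample sizes. To obtain failure at all large $n$, we give the inner children widely different masses. Any given $n$ then falls between two consecutive ranges for only a small fraction of the test points.

\begin{theorem}\label{thm:main}
Let $p\ge2$. For every local barycentric learner there is a noiseless, compactly supported distribution, giving mass zero to every hyperplane and sphere, for which
\[
\lim_{n\to\infty}R_n=1.
\]
The distribution depends on the learner only through $\kappa$. In particular, a single distribution serves for Delaunay interpolation and all other barycentric learners that use only natural neighbors.
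\end{theorem}

\begin{proof}
\emph{Choice of the tree.} Let $v$ have index $k$, and put $N_k=(p+1)2^{3k+2}$. Divide the inner children into $2^k$ classes. For $t=1,\ldots,2^k$, class $t$ has $N_k^t$ children, each with conditional probability
\[
(1-2^{-k})\,2^{-k}N_k^{-t}.
\]
Thus each class has total conditional probability less than $2^{-k}$. Every inner child receives the index $k+1$.

Let $n_v$ be the reciprocal of the smallest mass $m_u$ of a child $u$ of $v$. Give the corner children an index $k'>k$ with $n_v2^{1-k'}\le2^{-k}$. The constant $\theta_v$ is now determined, and we set
\[
\kappa_v=\max_{n\le n_v}\kappa(n,\theta_v),\qquad\sigma_v=\frac{r_v}{4\kappa_v+2}.
\]

\emph{Failure at a good depth.} Let $v_0,v_1,\ldots$ be the test path. Call a depth $h$ \emph{good} if the path takes only inner steps from $v_h$ on, and conditions (a) and (b) hold for $v=v_h$ and $v'=v_{h+1}$.

At a good depth, (b) implies $n\le n_v$. So (c) holds and Lemma \ref{lem:tree} applies. On the event of that lemma, take $r=4\sigma_v$. By (\ref{eq:distances}), the sample points in $B_v$ are within $r$ of $X$, and all others are farther than $r_v-2\sigma_v=\kappa_vr$. Condition (\ref{eq:deep}) holds with $\theta=\theta_v$. By Definition \ref{def:local}, the weights of the learner represent $X$ using only points of $B_v$. Since $k_v>h$, we conclude that
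\begin{equation}\label{eq:good}
\PP\big(|F_n(X)-Y|\ge1-2^{-h}\ \big|\ \text{test path}\big)\ge1-\delta_h
\quad\text{if $h$ is good.}
\end{equation}

\emph{Existence of a good depth.} Fix a depth $D$. There are finitely many nodes at this depth, so for all large $n$ they all satisfy (a). Fix such an $n$. By (\ref{eq:later}), with probability at least $1-2^{-D}$ the test path takes only inner steps from $v_D$ on. Suppose that it does.

Let $h\ge D$ be the first depth at which (b) holds. Such a depth exists, because $m_{v'}\le2^{-k_v}m_v$ at every step and the masses tend to zero. If $h=D$, then $h$ is good. If $h>D$ is not good, then (b) fails at depth $h-1$ and (a) fails at depth $h$. Writing $k$ for the index of $v_{h-1}$, this says that the inner child $v_h$ satisfies
\begin{equation}\label{eq:window}
2^{-k}<nm_{v_h}<(p+1)4^{k+1}.
\end{equation}
The endpoints of this open interval have ratio $N_k$, and the masses in different classes differ by a factor of at least $N_k$. So, given $v_{h-1}$, at most one class satisfies (\ref{eq:window}). For each fixed $h$, the probability that $v_h$ is an inner child satisfying (\ref{eq:window}) is thus at most $2^{-h}$. The sum over $h>D$ is $2^{-D}$.

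Therefore, for all large $n$, a good depth $h\ge D$ exists with probability at least $1-2^{1-D}$. By (\ref{eq:good}),
\[
\liminf_{n\to\infty}R_n\ge1-2^{1-D}-\delta_D-2^{-D}.
\]
Letting $D\to\infty$ proves the theorem.
\end{proof}

In this example, $X$ lies inside the hull of the sample with probability tending to one. No choice of extrapolation rule can therefore repair the failure. Averaging over a window with many points does not repair it either.

\begin{theorem}\label{thm:window}
Let $p\ge2$ and $b_n\to0$. There is a noiseless, compactly supported distribution, giving mass zero to every hyperplane and sphere, such that every windowed barycentric learner with bandwidths $b_n$ has $\limsup_nR_n=1$.
\end{theorem}

\begin{proof}
We build the tree one depth at a time, giving all nodes at depth $h$ a common index $k_h$. Once these finitely many nodes are fixed, choose $n_h>h$ so large that each such node $v$ satisfies
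\[
n_hm_v\ge(p+1)4^{k_h},\qquad b_{n_h}\le r_v/2.
\]
Give $v$ the scale $\sigma_v=b_{n_h}/8$ and $M_v=(p+1)2^{k_h}n_h$ equally likely inner children. Choose $k_{h+1}>k_h$ with $n_h2^{1-k_{h+1}}\le2^{-k_h}$.

Let $n=n_h$. With probability at least $1-2^{1-k_h}$, the test path takes only inner steps from its node $v$ at depth $h$ on. Conditions (a)--(c) then hold at $v$. By (\ref{eq:distances}), the sample points in $B_v$ are within $b_n/2$ of $X$, and all others are farther than $b_n$. On the event of Lemma \ref{lem:tree}, the learner therefore represents $X$ using only points of $B_v$. Hence
\[
R_{n_h}\ge1-2^{1-k_h}-\delta_{k_h}-2^{-k_h}\to1.\qedhere
\]
\end{proof}

\subsubsection*{Consistency}

For Delaunay interpolation, each of three conditions rules out such an example.

\begin{theorem}\label{thm:positive}
Delaunay interpolation satisfies $R_n\to R_{NN}$ in each of the following cases:
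\begin{itemize}
\item[(1)] $\eta$ is continuous at $\mu$-almost every point;
\item[(2)] $\mu$ has a density;
\item[(3)] $p=1$.
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{eq:risk}), it suffices to show that $D_n(\eta)\to0$.

(1) The weight on points farther than $\delta$ from $X$ is at most $H_n(X)/\delta^2$. By Lemma \ref{lem:shrink} and dominated convergence, $D_n(g)\to0$ for every bounded $g$ that is continuous $\mu$-almost everywhere.

(2) Let $f$ be the density. Apply the Lebesgue differentiation theorem to $f$ and $\eta f$. For $\mu$-almost every $x$, we have $f(x)>0$ and, as $r\to0$,
\[
\int_{B(x,r)}|f-f(x)|=o(r^p),\qquad\int_{B(x,r)}|\eta-\eta(x)|f=o(r^p).
\]
Fix such an $x$. Choose $\theta>0$ and balls $U_0,\ldots,U_p\subset B(0,1)$ of a common volume $\omega>0$ such that, for any choice of one point from each ball, the hull contains $B(0,\theta)$. Fix $T>0$ and put $r=Tn^{-1/p}$. The probability that some $x+rU_i$ contains no sample point has upper limit at most $(p+1)\exp\{-f(x)\omega T^p\}$. Outside this event, Lemmas \ref{lem:dual} and \ref{lem:natural} give
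\[
\sum_iW_i(x)|\eta(X_i)-\eta(x)|\le\sum_iI(\|X_i-x\|\le2r/\theta)\,|\eta(X_i)-\eta(x)|.
\]
The right side has expectation $n\,o(r^p)=o(1)$, and the left side is always at most one. Let $n\to\infty$ and then $T\to\infty$, and integrate over $x$ by dominated convergence.

(3) If $X$ equals a sample point, all weight is at that location. Otherwise it is at the nearest sampled locations to the left and right of $X$. Among any $n+1$ points on a line, distinct unrepeated points have distinct right neighbors and distinct left neighbors. By exchangeability, every Borel function $\phi\ge0$ therefore satisfies
\[
\E\sum_iW_i(X)\phi(X_i)\le3\E\phi(X).
\]
For bounded continuous $g$, it follows that $D_n(\eta)\le D_n(g)+4\E|\eta(X)-g(X)|$. The first term tends to zero by (1), and the second can be made arbitrarily small by the choice of $g$.
\end{proof}

Together, Theorems \ref{thm:main} and \ref{thm:positive}(3) answer the question of universal consistency.

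\begin{corollary}
A local barycentric learner that is consistent on every noiseless distribution exists if and only if $p=1$.
\end{corollary}

The locality assumption cannot be removed from this statement.

\begin{theorem}\label{thm:nonlocal}
In every dimension there is a barycentric learner with $R_n\to R_{NN}$ for every distribution.
\end{theorem}

\begin{proof}
In the hull, maximize the weight $W_{(1)}$ of the nearest neighbor subject to the constraints of (\ref{eq:lp}), and choose the lexicographically first solution. Outside the hull, put $W_{(1)}=1$. Then
\[
D_n(\eta)\le\E|\eta(X_{(1)})-\eta(X)|+\E(1-W_{(1)}).
\]
By (\ref{eq:nn}), it suffices to show that $W_{(1)}\to1$ in probability on each event $G_I$ from the proof of Lemma \ref{lem:shrink}.

Condition on $(X_i)_{i\in I}$, and apply (\ref{eq:nn}) to the remaining sample and the indicator of $L_I$. This gives $\PP(X\in L_I,\ X_{(1)}\notin L_I)\to0$. On $G_I$, when $n\ge\max I$ and $X_{(1)}\in L_I$, (\ref{eq:lever}) gives $W_{(1)}\ge\delta/(\delta+\|X_{(1)}-X\|)$. This bound tends to one almost surely.
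\end{proof}

\subsection{Smooth Targets}

We now ask whether smoothness of the target yields a rate that holds for every design.

\begin{theorem}\label{thm:rate}
Let the support of $\mu$ have diameter at most $\Delta$.
\begin{itemize}
\item[(1)] If $p\le2$, then $\E H_n(X)\le30\Delta^2/(n+1)$. Consequently, for every $L$-Lipschitz function $g$, the Delaunay weights satisfy
\[
\E\Big\{\sum_iW_i(X)g(X_i)-g(X)\Big\}^2\le\frac{30L^2\Delta^2}{n+1}.
\]
If $\eta$ is $L$-Lipschitz, then $|R_n-R_{NN}|\le L\Delta\sqrt{30/(n+1)}$.
\item[(2)] If $p\ge2$ and $\delta>0$, then
\[
\E\big[H_n(X)\,I\big(B(X,\delta)\subset\conv\{X_1,\ldots,X_n\}\big)\big]\le\frac{4\Delta^4}{\delta^2}(n+1)^{-2/p}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $x_0=X$ and $x_i=X_i$. By exchangeability, $\E H_n(X)=(n+1)^{-1}\E\sum_jS_j$. The first claim of (1) follows from Theorem \ref{thm:plane}, with the line embedded in the plane when $p=1$. The other claims follow from Jensen's inequality and (\ref{eq:risk}).

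For (2), we may assume that $\delta\le\Delta/2$, since the event is otherwise impossible. Let $J$ be the set of $j$ for which $B(x_j,\delta)$ lies in the hull of the other points. Lemma \ref{lem:natural}, with $r=\Delta$ and $\theta=\delta/\Delta$, gives $\|c_j-x_j\|\le\Delta^2/(2\delta)$ for $j\in J$. The corresponding balls of Lemma \ref{lem:disjoint} thus lie within distance
\[
\Delta+\Delta^2/(4\delta)+\Delta/2\le\Delta^2/\delta
\]
of $x_0$. Comparing volumes gives $\sum_{j\in J}S_j^{p/2}\le(2\Delta^2/\delta)^p$. By Jensen's inequality,
\[
\frac1{n+1}\sum_{j\in J}S_j\le\Big(\frac1{n+1}\sum_{j\in J}S_j^{p/2}\Big)^{2/p}\le\frac{4\Delta^4}{\delta^2}(n+1)^{-2/p}.
\]
Exchangeability completes the proof.
\end{proof}

The order $1/n$ for the planar spread cannot be improved. Indeed, $H_n(X)\ge\|X_{(1)}-X\|^2$, whose mean is of this order for the uniform distribution on a square.

From dimension three on, the restriction to points deep inside the hull in part (2) is necessary. The next result applies to every barycentric learner, local or not, and so to every triangulation. The allocation of masses follows the usual slow rate argument (Devroye, Gy\"orfi and Lugosi, 1996, Chapter 7).

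\begin{theorem}\label{thm:slow}
Let $p\ge3$, and let $a_n>0$ tend to zero. There is a noiseless distribution, with a density on $[-2,2]^p$ and with its two classes at distance at least $0.99$, such that every barycentric learner satisfies
\[
\limsup_{n\to\infty}\frac{\PP(|F_n(X)-Y|\ge0.9)}{a_n}=\infty.
\]
\end{theorem}

\begin{proof}
For $k\ge1$, put $t_k=1/k$, $z_k=(t_k,t_k^2,0,\ldots,0)$, and
\[
g_k=\min_{j\ne k}(t_j-t_k)^2\in(0,1/4].
\]
Choose a simplex that contains $z_k$ in its interior, with one vertex at $z_k+e_3$ and the other $p$ vertices within $g_k/200$ of $z_k-e_3$. Place disjoint balls of radius at most $g_k/200$ around $z_k$ and these vertices. Take them so small that, for any choice of one point from each of the $p+1$ outer balls, the interior of the hull contains the central ball. Call these $p+2$ balls group $k$. Central balls have label $0$ and outer balls have label $1$. The third coordinate shows that the classes are at distance at least $0.99$.

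The affine function $\ell_k(y)=y_2-2t_ky_1+t_k^2$ is $3$-Lipschitz and equals $(t_j-t_k)^2$ on the line $z_j+\R e_3$. Group $j$ lies within $g_j/100$ of this line. Hence $|\ell_k|\le0.03g_k$ on group $k$, while on any group $j\ne k$,
\[
\ell_k\ge(t_j-t_k)^2-0.03g_j\ge0.97(t_j-t_k)^2\ge0.97g_k.
\]

Suppose that $X$ lies in the central ball of group $k$, and that the sample misses this ball and meets each outer ball of the group. Then $X$ is in the interior of the hull, so the weights reproduce $X$. If $w$ is the total weight on the other groups, then
\[
0.03g_k\ge\ell_k(X)\ge0.97g_kw-0.03g_k(1-w),
\]
and so $w\le0.06$. Thus $F_n(X)\ge0.94$, whereas $Y=0$.

It remains to choose the masses. Take $n_1<n_2<\cdots$ with $a_{n_l}\le4^{-l}$ and $n_l\ge(p+2)2^{l}$. At stage $l$, use $\lfloor2^{-l}n_l/(p+2)\rfloor$ new groups, and spread mass $1/n_l$ uniformly on each of their balls. The mass of stage $l$ lies between $2^{-l-1}$ and $2^{-l}$. Any mass left after all stages is spread over one reserved group.

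Let $n=n_l$. The test point falls in a central ball of stage $l$ with probability at least $2^{-l-1}/(p+2)$. Given this, the sample misses that ball and has exactly one point in each outer ball of its group with probability
\[
\frac{n(n-1)\cdots(n-p)}{n^{p+1}}\Big(1-\frac{p+2}{n}\Big)^{n-p-1},
\]
which tends to $e^{-(p+2)}$. Hence, for large $l$, the probability in the statement is at least a positive constant times $2^{-l}$, while $a_{n_l}\le4^{-l}$.
\end{proof}

\section{Comparison with the Nearest Neighbor Rule}

Table \ref{tab:summary} returns to the three guarantees of the introduction. For Delaunay interpolation, each holds in a different range of dimensions.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
 & Nearest & \multicolumn{3}{c}{Delaunay}\\
Guarantee & neighbor & $p=1$ & $p=2$ & $p\ge3$\\
\hline
$R_n\to R_{NN}$ for every distribution & yes & yes & no & no\\
Distribution-free rate for Lipschitz $\eta$ & yes & yes & yes & no\\
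$R_n\to R_{NN}$ for continuous $\eta$ & yes & yes & yes & yes\\
\hline
\end{tabular}
\caption{Guarantees under arbitrary designs, with bounded support in the second row.}
\label{tab:summary}
\end{table}

Both negative entries come from problems that the nearest neighbor rule solves. On the distribution of Theorem \ref{thm:main}, its error tends to zero by (\ref{eq:nn}), while that of Delaunay interpolation tends to one.

In Theorem \ref{thm:slow}, the regression function can be taken to be one fixed smooth function of the third coordinate. There the nearest neighbor rule has error $O(1/n)$. To see this, cover the cube by finitely many cells of diameter less than $0.99$. The rule errs only if the cell of $X$ contains no sample point, and a cell of mass $m$ contributes at most $m(1-m)^n\le1/n$ to this probability.

\section{Discussion}

From dimension two on, a local rule with nonnegative weights cannot be both exact on affine functions and universally consistent. Exactness can force almost all test points to rely on a small set of sample points, and a measurable target can differ on such sets at every scale. This obstruction involves no label noise. The favorable bounds known for simplicial interpolation under regular designs therefore have no distribution-free counterpart.

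Two questions remain. Theorem \ref{thm:slow} covers every triangulation, but Theorem \ref{thm:main} covers only local ones. We do not know whether a triangulation that joins the inside of isolated clusters to remote points can learn every noiseless problem. We also do not know whether the upper limit in Theorem \ref{thm:window} can be replaced by a limit.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abadie, A. and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. \emph{Journal of the American Statistical Association}, 116.

B\'ar\'any, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35.

Belkin, M., Hsu, D. and Mitra, P. (2018). Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. \emph{Advances in Neural Information Processing Systems}, 31.

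Biau, G. and Devroye, L. (2015). \emph{Lectures on the Nearest Neighbor Method}. Springer.

C\'erou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. \emph{ESAIM: Probability and Statistics}, 10.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, 13.

Devroye, L. (1981). On the inequality of Cover and Hart in nearest neighbor discrimination. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 3.

Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. \emph{Annals of Statistics}, 8.

Hall, P. and Presnell, B. (1999). Intentionally biased bootstrap methods. \emph{Journal of the Royal Statistical Society, Series B}, 61.

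Hall, P., Wolff, R. C. L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. \emph{Journal of the American Statistical Association}, 94.

Kohler, M. (2002). Universal consistency of local polynomial kernel regression estimates. \emph{Annals of the Institute of Statistical Mathematics}, 54.

Liu, Y. and Yin, G. (2019). Nonparametric functional approximation with Delaunay triangulation. arXiv:1906.00350.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29.

Preiss, D. (1983). Dimension of metrics and differentiation of measures. In \emph{General Topology and Its Relations to Modern Analysis and Algebra V}. Heldermann.

Rajan, V. T. (1994). Optimality of the Delaunay triangulation in $\R^d$. \emph{Discrete and Computational Geometry}, 12.

R\'enyi, A. and Sulanke, R. (1963). \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 2.

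Sibson, R. (1980). A vector identity for the Dirichlet tessellation. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 87.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics}, 5.

\endgroup

\end{document}
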